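# Safe & Robust Reachability of Compact Semialgebraic Hybrid Systems Is Complete for $\Sigma^1_1$ Induction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moggi, Farjudian, Duracz and Taha define the *safe reachable set* of a hybrid system as the least closed invariant set containing the initial states. They ask whether its *best robust approximation*, taken relative to a compact system of hard constraints, is computable. We show that it is not, and we determine its exact complexity. For compact semialgebraic data, membership of a rational state in either set is complete for monotone $\Sigma^1_1$ induction. It is thus strictly harder than every $\Sigma^1_1$ or $\Pi^1_1$ problem. The lower bound holds for one fixed system on $\mathbb R^6$, with a non-convex flow and with all constraints hard. The fixed-point iteration of this system takes exactly $\sigma^1_1$ steps, the maximum for compact semialgebraic data.

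We also identify which constraints are responsible. The robust problem stays complete for a system on $\mathbb R^{14}$ without jumps. It is $\Pi^1_1$-complete when all small perturbations of the flow relation are allowed, and in $\Pi^0_1$ when the same holds for the jump relation too.

## Introduction

A hybrid system can make infinitely many transitions in finite time, so finite sequences of transitions may miss states that matter for safety. For this reason [MFDT17] introduces **safe reachability** $\mathsf{Rs}(\mathcal H,I)$, the least topologically closed set that contains $I$ and is closed under the transitions of $\mathcal H$.

To account for modeling errors, that paper fixes a compact system $\mathcal H_0$ of **hard constraints**, which every perturbation of $\mathcal H$ must respect. It then constructs the best robust approximation $\mathsf{Rs}^\Box$ of $\mathsf{Rs}$. This is a Scott continuous map between countably based continuous lattices, and the paper closes by asking whether it is computable.

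A bare negative answer can be extracted from the usual simulations of Turing machines, by forbidding all perturbations of the system. We determine how far from computable the two analyses are.

### Contributions

Throughout, systems and initial sets are compact and semialgebraic over $\mathbb Q$, and the problem is membership of a rational state.

Our main result (Thm 5.7) is that $\mathsf{Rs}$ and $\mathsf{Rs}^\Box$ are complete for the class $\mathrm{IND}$ of sets definable by **monotone $\Sigma^1_1$ induction**. By a theorem of Solovay, this is the complexity of deciding the winner of an infinite $\Sigma^0_2$ game on $\mathbb N$. Hardness holds for one system $\mathcal H=\mathcal H_0$ on $\mathbb R^6$ and one initial state, and even for safe evolution at time $0$. The closure ordinal of this system is $\sigma^1_1$, which is far above the first non-computable ordinal.

The key ingredient is an explicit flow with a parameter $x$, which can leave its rest point **exactly when $x$ is irrational** (Thm 4.2). This flow is non-deterministic, and its sets of velocities are not convex.

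We then classify $\mathsf{Rs}^\Box$ according to which relations are *soft*, that is, lie in the interior of their hard constraints (Thm 6.3).

| Relations required to be soft | Membership in $\mathsf{Rs}^\Box$ |
|---|---|
| none, or jumps | $\mathrm{IND}$-complete |
| flows | $\Pi^1_1$-complete |
| flows and jumps | in $\Pi^0_1$ |

### Related Work

The closest results, and the sources of the ideas we reuse, are the following.

- [AM98, Bou99] continue trajectories of systems with piecewise constant derivatives beyond Zeno points. They obtain all arithmetical sets and transfinite levels of the hyperarithmetical hierarchy, in a dimension that grows with the level. These are the strongest lower bounds we know of for reachability beyond Zeno points. Ours concerns a different semantics, holds in a fixed dimension, and exceeds $\Pi^1_1$.
- [PBV96, Frä99, AB01, Col07, BB23] show, in various models, that noise in all directions makes safety easier to verify, typically semi-decidable. Recent results on robust systems include [AP26, Bla26]. The last row of the table adapts the grid method of this line of work, and we claim no new idea for it.
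- [AS64] alternates topological and transitive closure transfinitely, in the theory of prolongations. See [Aki23] for related notions for hybrid systems.
- The simulation of stacks by affine maps is standard [KCG94], and so is the replacement of jumps by arcs (cf. [KGK21]). Lemma 5.3 adapts Hurewicz's classical argument that "a compact set contains an irrational" is a complete analytic property [Kec95, Sec 27.B].

### Summary

- Sec 1 and Sec 2 fix the notions from logic and from hybrid systems.
- Sec 3 proves the upper bound.
- Sec 4 constructs the flow that detects irrationality.
- Sec 5 combines this flow with a stack machine to prove the lower bound.
- Sec 6 treats soft constraints, with the longer proofs deferred to Appendix A.

## 1. Mathematical preliminaries

We use the following conventions.

- $\|\cdot\|$ is the maximum norm and $\overline A$ is the closure of $A$. The set $A_\delta$ consists of the points at distance at most $\delta$ from $A$, so $\emptyset_\delta=\emptyset$.
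- A *ball* is an open ball with rational center and radius, identified with its code in $\mathbb N$.
- A *semialgebraic* set is given by a parameter-free first-order formula over the ordered field $\mathbb R$. First-order properties of such sets are decidable, by Tarski's theorem.
- Pointclasses are lightface [Mos09], and reductions are computable and many-one.

**Definition 1.1.** An **operator** is a monotonic map $\Gamma$ on the subsets of $\mathbb N$. Its stages are $\Gamma^0=\emptyset$ and $\Gamma^{\xi+1}=\Gamma(\Gamma^\xi)$, with unions at limits. Its least fixed point is $\Gamma^\infty$, and $|\Gamma|$ is the least $\xi$ with $\Gamma^\xi=\Gamma^\infty$. The operator is $\Sigma^1_1$ when the relation $m\in\Gamma(X)$ is $\Sigma^1_1$ in $(m,X)$.

$\mathrm{IND}$ is the class of sets reducible to $\Gamma^\infty$ for some $\Sigma^1_1$ operator $\Gamma$. The ordinal $\sigma^1_1$ is the supremum of $|\Gamma|$ over these operators.

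**Proposition 1.2.**

1. There is a $\Sigma^1_1$ operator $\Upsilon$ such that $\Upsilon^\infty$ is $\mathrm{IND}$-complete and $|\Upsilon|=\sigma^1_1$.
2. If the operators $\Gamma_i$ are uniformly $\Sigma^1_1$ and $A\subseteq\mathbb N^3$ is decidable, then $\{j\mid\forall i,m.\ (j,i,m)\in A\Rightarrow m\in\Gamma_i^\infty\}$ is in $\mathrm{IND}$.
3. $\mathrm{IND}$ includes $\Sigma^1_1$ and $\Pi^1_1$. Hence an $\mathrm{IND}$-complete set belongs to neither class.

*Proof.* Identify $\mathbb N$ with $\mathbb N^2$. The *sum* of a family $(\Gamma_i)$ applies $\Gamma_i$ to the $i$-th column, so its stages are computed column by column.

1. Take a universal $\Sigma^1_1$ relation $U(i,m,Y)$. The maps $\Gamma_i(X)=\{m\mid\exists Y\subseteq X.\ U(i,m,Y)\}$ list exactly the $\Sigma^1_1$ operators. Let $\Upsilon$ be their sum.
2. Add to the sum one more column, which receives $j$ once all the pairs $(i,m)$ with $(j,i,m)\in A$ are present.
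3. A $\Sigma^1_1$ set is the fixed point of a constant operator. There is a decidable relation $\prec$ whose well-founded part is $\Pi^1_1$-complete, and that part is the least fixed point of $X\mapsto\{m\mid\forall j\prec m.\ j\in X\}$. ∎

**Remark 1.3.** Two classical results locate these notions, though our proofs use neither.

- By Solovay's theorem [Mos09, Sec 7C], $A\in\mathrm{IND}$ exactly when, for some uniformly $\Sigma^0_2$ family $B_m\subseteq\mathbb N^{\mathbb N}$, $A$ is the set of $m$ such that the first player wins the game with payoff $B_m$.
- By results of Grilliot and of Richter and Aczel (see [RA74]), $\sigma^1_1$ is the least $\Sigma^1_1$-reflecting ordinal. In particular, it exceeds the first recursively inaccessible ordinal.

## 2. Hybrid Systems and Hard Constraints

Apart from closure ordinals and the formal notion of softness, the definitions in this section are those of [MFDT17], restricted to compact systems on $\mathbb R^n$.

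**Definition 2.1.** A **hybrid system** (HS) on $\mathbb R^n$ is a pair $\mathcal H=(F,G)$ of compact subsets of $\mathbb R^n\times\mathbb R^n$, the flow and jump relations. Its **support** is the union of the domain of $F$ with the domain and range of $G$.

There is a **transition** $s\xrightarrow{d}s'$ when either $d=0$ and $(s,s')\in G$, or $d>0$ and some **realizer** $f:[0,d]\to\mathbb R^n$ has $f(0)=s$ and $f(d)=s'$. There are three conventions for realizers.

- *Strict* [Dur16]: $f$ is $C^1$ on $[0,d]$, and $(f(t),\dot f(t))\in F$ for all $t\in[0,d]$.
- *Standard* [MFDT17]: $f$ is continuous on $[0,d]$ and $C^1$ on $(0,d)$, and $(f(t),\dot f(t))\in F$ for all $t\in(0,d)$.
- *Relaxed* [GST09]: $f$ is absolutely continuous, and $(f(t),\dot f(t))\in F$ for almost all $t$.

Since $F$ is compact, each condition implies the next, and every realizer is Lipschitz and stays in the domain of $F$.

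**All our theorems hold under each of the three conventions.** This needs checking, because safe reachability does depend on the convention, contrary to [MFDT17, Remark 2.4].

**Example 2.2.** Let $F=[0,1]^2\times\{(2,-1),(-1,2)\}$ and $G=\emptyset$. A standard realizer has constant velocity, so none starts at the origin. A relaxed realizer goes from the origin to $(0,1)$ along the paths $(0,a)\to(2a,0)\to(0,4a)$, for $a=\dots,4^{-2},4^{-1}$.

**Definition 2.3.** Let $\mathsf T(S)$ be the set of states reached from $S$ in one transition, and call $S$ **invariant** when $\mathsf T(S)\subseteq S$. For a closed set $I$:

- the **safe reachable set** $\mathsf{Rs}(\mathcal H,I)$ is the least closed invariant set containing $I$;
- the **safe evolution** $\mathsf{Es}(\mathcal H,I)$ is the least closed $E\subseteq[0,\infty)\times\mathbb R^n$ containing $\{0\}\times I$ such that $(t,s)\in E$ and $s\xrightarrow{d}s'$ imply $(t+d,s')\in E$.

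Put $R^0=I$ and $R^{\xi+1}=\overline{R^\xi\cup\mathsf T(R^\xi)}$, and take the closure of the union at limits. The **closure ordinal** of $(\mathcal H,I)$ is the least $\xi$ with $R^\xi=\mathsf{Rs}(\mathcal H,I)$.

By minimality, $\mathsf{Es}(\mathcal H,I)\subseteq[0,\infty)\times\mathsf{Rs}(\mathcal H,I)$.

**Definition 2.4.** An **instance** consists of semialgebraic HS $\mathcal H=(F,G)$ and $\mathcal H_0=(F_0,G_0)$ with $F\subseteq F_0$ and $G\subseteq G_0$, and a compact semialgebraic subset $I$ of the support $S_0$ of $\mathcal H_0$. With operations on HS taken componentwise, let

$$\mathsf{Rs}^\Box(\mathcal H,I)=\bigcap_{\delta>0}\mathsf{Rs}(\mathcal H_\delta\cap\mathcal H_0,\ I_\delta\cap S_0).\tag{1}$$

The instance has **soft flows** when $F$ lies in the interior of $F_0$ in $\mathbb R^{2n}$, and **soft jumps** when $G$ lies in the interior of $G_0$.

The arguments of $\mathsf{Rs}$ in (1) are cofinal among the elements way-below $(\mathcal H,I)$. Hence (1) is the best Scott continuous, equivalently the best robust, approximation of $\mathsf{Rs}$ [MFDT17, Thm 4.20 and Thm 5.7].

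States outside $S_0$ have no transitions and $\bigcap_\delta I_\delta=I$, so in (1) one may replace $I_\delta\cap S_0$ by $I_\delta$. By compactness, one may also replace $F_\delta\cap F_0$ by $F_\delta$ when flows are soft, and likewise for jumps.

## 3. An Upper Bound

A closed set is determined by the balls that meet it. This turns safe reachability into an induction on $\mathbb N$.

**Theorem 3.1.** Given an instance and a rational point as input, membership in $\mathsf{Rs}(\mathcal H,I)$, in $\mathsf{Es}(\mathcal H,I)$ and in $\mathsf{Rs}^\Box(\mathcal H,I)$ are problems in $\mathrm{IND}$. The closure ordinal of $(\mathcal H,I)$ is at most $\sigma^1_1$.

*Proof.* For $F\ne\emptyset$ and $d>0$, the transition $s\xrightarrow{d}s'$ exists exactly when some function $g$ satisfies

$$s'=s+d\int_0^1g,\qquad\int_0^1\operatorname{dist}\Big(\big(s+d\textstyle\int_0^tg,\ g(t)\big),F\Big)\,dt=0.$$

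Depending on the convention, $g$ ranges over the continuous maps on $[0,1]$, the continuous maps on $(0,1)$ obeying a rational bound for the velocities in $F$, or the integrable maps. These are effective Polish spaces, on which both integrals are computable. So the timed transition relation is $\Sigma^1_1$, uniformly in $\mathcal H$.

Let $\operatorname{hit}(S)$ be the set of balls that meet $S$. For a set $X$ of balls, let $[X]$ be the set of points $s$ such that every ball containing $s$ is in $X$. Then $[\operatorname{hit}(S)]=\overline S$ and $\operatorname{hit}(\overline S)=\operatorname{hit}(S)$, and $\operatorname{hit}$ preserves unions. The operator

$$\Phi(X)=\operatorname{hit}\big(I\cup[X]\cup\mathsf T([X])\big)\tag{2}$$

is $\Sigma^1_1$, uniformly in $(\mathcal H,I)$. By induction, $\Phi^{1+\xi}=\operatorname{hit}(R^\xi)$. This bounds the closure ordinal by $|\Phi|\le\sigma^1_1$.

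It also shows that $s\in\mathsf{Rs}(\mathcal H,I)$ exactly when every ball containing $s$ is in $\Phi^\infty$, so Prop 1.2(2) applies. For $\mathsf{Rs}^\Box$, quantify also over $\delta=2^{-k}$ in (1). For $\mathsf{Es}$, repeat the argument in $\mathbb R\times\mathbb R^n$. ∎

## 4. A Flow that Detects Irrationality

To match Thm 3.1, we need a flow that tests a property which is not a countable union of closed conditions. Testing whether a trajectory *converges* to a target is of little use, since topological closure also adds targets that are merely approached. We therefore test whether a trajectory can *start*.

States are tuples $(x,r,z,w)\in\mathbb R\times\mathbb R\times\mathbb C\times\mathbb C=\mathbb R^6$. We write $\lambda=|z|$ and $e(x)=(x,0,0,0)$, and we put

$$P=\{(r,z,w)\mid |z|=|w|\le r\le1\}.$$

**Definition 4.1.** The flow relation $F_*$ consists of the states in $[0,1]\times P$, paired with the velocities that satisfy:

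- **(F1)** $\dot x=0$, $|\dot z|\le1$, $|\dot w|\le1$ and $0\le\dot r\le|\dot z|$;
- **(F2)** $\operatorname{Re}(\bar z\dot z)\ge0$ and $\operatorname{Im}(\bar w\dot w)=x\operatorname{Im}(\bar z\dot z)$;
- **(F3)** $\dot r=0$, or the state is in the **gate**, which is defined by
$$|z-\lambda|\le r^2\lambda\quad\text{and}\quad r\lambda\le|w-\lambda|\le3r\lambda.$$

$F_*$ is compact and semialgebraic. By (F2), the radius $\lambda$ never decreases, and the arguments of $z$ and $w$ move along a line of slope $x$ on the torus. By (F3), $r$ can grow only in a region of the torus that is close to the point $(1,1)$ but misses it.

**Theorem 4.2.** Let $x\in[0,1]$.

1. If $x$ is rational, every relaxed realizer for $F_*$ that starts at $e(x)$ is constant.
2. If $x$ is irrational and $0<\rho\le1$, some strict realizer leads from $e(x)$ to a state with $r=\rho$ in time at most $12\rho$.

*Proof.* **(1)** Let $x=p/q$ with integers $p\ge0$ and $q\ge1$. Along a realizer on $[0,d]$, $x$ is constant and $\lambda$ is non-decreasing. Let $t_*$ be the last time at which $\lambda=0$. On $[0,t_*]$ we have $z=w=0$, hence $r=0$ by (F1). So it suffices to refute $t_*<d$.

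On $(t_*,d]$ write $z=\lambda u$ and $w=\lambda v$, where $u=e^{i\theta}$ and $v=e^{i\varphi}$ with $\theta,\varphi$ locally absolutely continuous. By (F2), $\dot\varphi=x\dot\theta$ almost everywhere. Hence $v^q=c\,u^p$ for a constant $c$.

For $t>t_*$ we have $r(t)\ge\lambda(t)>0=r(t_*)$. So there are times $t_k\downarrow t_*$ at which the flow relation holds with $\dot r>0$. By (F3), the values at these times satisfy

$$|u_k-1|\le r_k^2,\qquad r_k\le|v_k-1|\le3r_k,\qquad0<r_k\to0.$$

Thus $u_k,v_k\to1$, which forces $c=1$. Therefore

$$r_k\,|1+v_k+\dots+v_k^{q-1}|\le|v_k^q-1|=|u_k^p-1|\le p\,r_k^2.$$

Dividing by $r_k$ and letting $k\to\infty$ gives $q\le0$, a contradiction.

**(2)** We describe a path in coordinates $(r,\lambda,\theta)$, with $z=\lambda e^{i\theta}$ and $w=\lambda e^{ix\theta}$. If $\lambda$ is non-decreasing, such a path satisfies (F2) and $|\dot w|\le|\dot z|$.

Let $r_k=2^{-k}\rho$ for $k\ge0$. The conditions

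$$|u-1|<r_{k+1}^2,\qquad r_k<|v-1|<3r_{k+1}$$

define a non-empty open subset of the torus $|u|=|v|=1$. Since $x$ is irrational, the line $\theta\mapsto(e^{i\theta},e^{ix\theta})$ is dense. So it maps some interval $[\theta_k,\theta_k+\eta_k]$, with $\eta_k>0$, into this subset. A state with $\theta$ in this interval and $r\in[r_{k+1},r_k]$ satisfies the gate inequalities.

Choose a decreasing sequence $\lambda_k>0$ with $\lambda_k\le r_{k+1}$ and $\lambda_k|\theta_k-\theta_{k+1}|\le r_{k+1}$. *Leg $k$* goes from $(r_{k+1},\lambda_{k+1},\theta_{k+1})$ to $(r_k,\lambda_k,\theta_k)$ in three phases.

- Raise $\lambda$ to $\lambda_k$, keeping $r$ and $\theta$ fixed.
- Move $\theta$ to $\theta_k$, keeping $r$ and $\lambda$ fixed.
- Move $\theta$ from $\theta_k$ to $\theta_k+r_{k+1}/(2j\lambda_k)$ and back $j$ times, with $j$ so large that the amplitude is at most $\eta_k$. Meanwhile keep $\lambda$ fixed and let $\dot r=|\dot z|$. This raises $r$ by $r_{k+1}$, to $r_k$.

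The leg stays in $P$, and $r$ changes only inside the gate. In each phase $z$ travels a distance of at most $r_{k+1}$.

The leg consists of finitely many segments in the coordinates $(r,\lambda,\theta)$. If $z$ travels a distance $\ell>0$ along a segment, run that segment in time $\Delta=2(k+1)\ell$, with $|\dot z|=\sin^2(\pi t/\Delta)/(k+1)$ at local time $t$. Then (F1)–(F3) hold, and the velocity vanishes at both ends of each segment.

Run the legs in the order $\dots,2,1,0$. The total time is at most

$$\sum_{k\ge0}6(k+1)r_{k+1}=12\rho.$$

As $t\downarrow0$, the state tends to $e(x)$ and the velocity tends to $0$. So the path is $C^1$ on the closed time interval. Since $(e(x),0)\in F_*$, it is a strict realizer. ∎

## 5. Completeness

We simulate one application of a $\Sigma^1_1$ operator in three steps. Jumps write rational codes for the nodes of a tree. Topological closure adds irrational codes for its infinite branches. The flow $F_*$ then lets only the irrational codes return to the jumps.

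### 5.1. Stack machines

For a finite or infinite word $\gamma$ over $\{0,1\}$, let $0.\gamma=\sum_{i\ge0}\gamma_i3^{-i-1}$. These numbers form a Cantor set $K\subseteq[0,1/2]$. Fix a computable list $(D_a)_{a\in\mathbb N}$ of the finite subsets of $\mathbb N$, in which $D_0=\emptyset$ and every set occurs infinitely often. Define

$$J_a=\{0.0^{2a}1\gamma\mid\gamma\in\{0,1\}^{\mathbb N}\},\qquad N(X)=\{0\}\cup\bigcup\{J_a\mid D_a\subseteq X\}.$$

Each $J_a$ is a compact subset of $(0,9^{-a}]$, so $N(X)$ is compact.

**Definition 5.1.** A **stack machine** has four stacks with values in $K$, finitely many control states numbered from $2$ upwards, and finitely many instructions, applied non-deterministically. Two control states are called $\mathsf{in}$ and $\mathsf{out}$, and no instruction enters $\mathsf{in}$. An instruction leads from one control state to another and applies one of the following operations to one stack:

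- *push* $j\in\{0,1\}$, the map $y\mapsto(y+j)/3$;
- *pop* $j\in\{0,1\}$, the map $y\mapsto3y-j$, defined for $y\in[j/3,\,j/3+1/6]$;
- *clear*, the map $y\mapsto0$.

A configuration $(q;x,y,y',y'')$ is identified with the state $(x,q,y,y'+iy'')\in\mathbb R^6$. If $q=\mathsf{out}$, its **output** is $(x,y)$. We write $\iota(x)=(\mathsf{in};x,0,0,0)$. The closure of the set of configurations reachable from $\iota(N(X))$ is denoted by $M(X)$.

When the stacks range over $[0,1/2]$, the graph of each instruction is a rational polytope. We use these polytopes as jumps.

An **enumeration map** $Q$ assigns to each $X\subseteq\mathbb N$ a set of pairs $(0.\gamma,0.\gamma')$ with $\gamma,\gamma'$ finite words. We require that $Q(X)=\bigcup\{Q(D_a)\mid D_a\subseteq X\}$, and that $Q(D_a)$ is computably enumerable uniformly in $a$.

**Lemma 5.2.** For every enumeration map $Q$ there is a stack machine such that:

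1. for $x\in J_a$, the outputs reachable from $\iota(x)$ are exactly the elements of $Q(D_a)$;
2. $M(X)$ is closed under the instructions, its outputs lie in $\overline{Q(X)}$, and its configurations with control state $\mathsf{in}$ are those of $\iota(N(X))$.

*Proof.* The last two stacks serve as the two halves of an initially blank Turing tape. The machine pops and counts zeros from the first stack until it pops a $1$. This determines $a$, and on input $0$ it never terminates. The machine then clears the first stack, picks an element of $Q(D_a)$, pushes it onto the first two stacks, and stops in $\mathsf{out}$. This gives (1).

On the compact space of configurations, each instruction is a continuous map with a clopen domain. If it applies to a limit of reachable configurations, it applies to all but finitely many of them, and its value is again such a limit. Each control state also defines a clopen set of configurations, which gives the other two claims of (2). ∎

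### 5.2. Coding an operator

Fix a $\Sigma^1_1$ operator $\Gamma$. For a finite or infinite sequence $\tau$ of natural numbers, let $\operatorname{odd}(\tau)=\{i\mid\tau_i\text{ is odd}\}$.

The relation $D_a\subseteq\Gamma(Y)$ is $\Sigma^1_1$ in $(a,Y)$. Apply the normal form theorem, storing $Y$ in the parities of a sequence and the existential witness in the quotients by $2$. We obtain uniformly decidable trees $\mathcal T_a\subseteq\mathbb N^{<\omega}$ such that $D_a\subseteq\Gamma(Y)$ exactly when $\mathcal T_a$ has an infinite branch $\alpha$ with $\operatorname{odd}(\alpha)=Y$. Since $\Gamma$ is monotonic,

$$D_a\subseteq\Gamma(X)\iff\mathcal T_a\text{ has an infinite branch }\alpha\text{ with }\operatorname{odd}(\alpha)\subseteq X.\tag{3}$$

The **code** of $(a,\tau)$ is

$$c(a,\tau)=0.\,0^{2a}1\ 0^{\tau_0}1\ 0^{1+\tau_1}1\ 0^{2+\tau_2}1\cdots\in J_a.$$

It is rational when $\tau$ is finite. It is irrational when $\tau$ is infinite, because the gaps between its ones are then unbounded. Let

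$$Q(X)=\{c(a,\tau)\mid a\in\mathbb N,\ \tau\in\mathcal T_a,\ \operatorname{odd}(\tau)\subseteq X\}\cup\{9^{-m-1}\mid m\in X\}.$$

Identifying $x$ with $(x,0)$ makes $Q$ an enumeration map.

**Lemma 5.3.** For every $X\subseteq\mathbb N$:

1. $9^{-m-1}\notin N(\mathbb N)$, and $9^{-m-1}\in\overline{Q(X)}$ exactly when $m\in X$;
2. every irrational point of $\overline{Q(X)}$ lies in some $J_a$;
3. $\overline{Q(X)}\cap J_a$ contains an irrational exactly when $D_a\subseteq\Gamma(X)$.

*Proof.* The numbers $9^{-m-1}=0.0^{2m+1}1$ lie outside $N(\mathbb N)$ and accumulate only at $0$. Together with $N(\mathbb N)$ they form a closed superset of $Q(X)$, in which they are isolated. This gives items 1 and 2.

For item 3, suppose first that $\alpha$ is a branch as in equivalence (3). Then $c(a,\alpha)$ is irrational, and it is the limit of the points $c(a,\alpha|k)\in Q(X)$.

Conversely, let $x\in\overline{Q(X)}\cap J_a$ be irrational. Its expansion has infinitely many ones. Let $\gamma^k$ be the prefix that ends with the $(k+1)$-th of them. The points of $K$ that begin with $\gamma^k$ form a neighborhood of $x$ in $K$, so one of them lies in $Q(X)$.

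This point is $c(a,\tau)$ for some $\tau\in\mathcal T_a$ of length at least $k$ with $\operatorname{odd}(\tau)\subseteq X$. Then $0.\gamma^k=c(a,\tau|k)$, so $\tau|k$ is determined by $\gamma^k$. As $k$ grows, these sequences extend one another. They form a branch as in equivalence (3). ∎

### 5.3. The hybrid system

**Definition 5.4.** Take the machine of Lemma 5.2 for the map $Q$ above, and let $s_0=(0,-1,0,0)$. The HS $\mathcal H_\Gamma$ has flow relation $F_*$. Its jumps are the instructions of the machine, together with:

- *start*: $s_0\to\iota(1/3)$;
- *entry*: $(\mathsf{out};x,y,y',y'')\to e(x)$, for stack values in $[0,1/2]$;
- *exit*: $(x,r,z,w)\to\iota(x)$, when $0\le r=x\le1/2$ and the real and imaginary parts of $z,w$ lie in $[-1,1]$.

The initial set is $I=\{s_0\}$, and the **targets** are the states $b_m=e(9^{-m-1})$.

The jump relation is a finite union of rational polytopes. The coordinate $r$ separates the three parts of the system: it is $-1$ at $s_0$, lies in $[0,1]$ where the system flows, and is at least $2$ in the machine.

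**Proposition 5.5.** If $b_m\in R^\xi$, then $m\in\Gamma^\xi$.

*Proof.* Consider the closed set

$$W(X)=\{s_0\}\ \cup\ \big(N(X)\times P\big)\ \cup\ M(X)\ \cup\ e\big(\overline{Q(X)}\big),$$

which is monotonic in $X$. By Lemma 5.3(1), $b_m\in W(X)$ exactly when $m\in X$. We show that $\mathsf T(W(X))\subseteq W(X')$, where $X'=X\cup\Gamma(X)$. There are four cases.

- From $s_0$ there is only the start jump. It leads into $M(X)$, because $1/3\in J_0$ and $D_0=\emptyset$.
- From $N(X)\times P$, a flow preserves $x$ and stays in $N(X)\times P$. The only possible jump is an exit, which leads into $\iota(N(X))\subseteq M(X)$.
- From $M(X)$ there is no flow. By Lemma 5.2(2), instructions stay in $M(X)$ and entry jumps lead into $e(\overline{Q(X)})$.
- Consider $e(x)$ with $x\in\overline{Q(X)}$. If $x=0$, the second case applies. If $x\ne0$ is rational, there is no jump, and all flows are constant by Thm 4.2(1). If $x$ is irrational, Lemma 5.3 gives $x\in N(X')$, and the second case applies with $X'$ in place of $X$.

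By induction on $\xi$, it follows that $R^\xi\subseteq W(\Gamma^\xi)$. ∎

**Proposition 5.6.** If $m\in\Gamma^\infty$, then $(0,b_m)\in\mathsf{Es}(\mathcal H_\Gamma,I)$.

*Proof.* Let $E=\mathsf{Es}(\mathcal H_\Gamma,I)$ and $Z=\{x\mid(0,e(x))\in E\}$. Both sets are closed. It suffices to prove $Q(\Gamma^\xi)\subseteq Z$ by induction on $\xi$.

For $\xi=0$, every $e(y)$ with $y\in Q(\emptyset)=Q(D_0)$ is reached from $s_0$ by jumps, which take no time. At limits, use that $Q$ preserves unions of non-empty chains.

For the successor step, assume $Q(X)\subseteq Z$ and let $y\in Q(\Gamma(X))$. Then $y\in Q(D)$ for some finite $D\subseteq\Gamma(X)$. Take any $a$ with $D_a=D$. By Lemma 5.3(3), there is an irrational $x\in J_a\cap\overline{Q(X)}$, and $x\in Z$ because $Z$ is closed.

By Thm 4.2(2) with $\rho=x$, the system flows from $e(x)$ to a state with $r=x$, in time $d\le12\cdot9^{-a}$. It then exits to $\iota(x)$, outputs $y$, and enters $e(y)$. Hence $(d,e(y))\in E$. Since $a$ can be arbitrarily large and $E$ is closed, $y\in Z$. ∎

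**Theorem 5.7.** There are a compact semialgebraic HS $\mathcal H$ on $\mathbb R^6$, a rational singleton $I$, and an $\mathrm{IND}$-complete set $A$ such that, for $\mathcal H_0=\mathcal H$ and all $m\in\mathbb N$,

$$m\in A\iff(0,b_m)\in\mathsf{Es}(\mathcal H,I)\iff b_m\in\mathsf{Rs}(\mathcal H,I)\iff b_m\in\mathsf{Rs}^\Box(\mathcal H,I).$$

Hence the three problems of Thm 3.1 are $\mathrm{IND}$-complete, even for this fixed instance. The closure ordinal of $(\mathcal H,I)$ is exactly $\sigma^1_1$.

*Proof.* Take $\mathcal H=\mathcal H_\Upsilon$ and $A=\Upsilon^\infty$, with $\Upsilon$ from Prop 1.2. The first statement implies the second by Prop 5.6. The second implies the third, and the third implies the first by Prop 5.5.

The state $s_0$ is isolated in the support, and $\mathcal H_\delta\cap\mathcal H_0=\mathcal H$. So (1) gives $\mathsf{Rs}^\Box(\mathcal H,I)=\mathsf{Rs}(\mathcal H,I)$.

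Finally, if $R^\xi=\mathsf{Rs}(\mathcal H,I)$, then $R^\xi$ contains $b_m$ for every $m\in\Upsilon^\infty$. By Prop 5.5, $\Upsilon^\xi=\Upsilon^\infty$, so $\xi\ge\sigma^1_1$. Thm 3.1 supplies the upper bounds. ∎

In the usual effective structure on the closed subsets of a compact semialgebraic set, an element is computable when its complement is a computably enumerable union of balls. Computable maps preserve computable elements.

**Corollary 5.8.** For $\mathcal H_0$ as in Thm 5.7, the map $\mathsf{Rs}^\Box$ is not computable, even relative to a hyperarithmetical oracle.

*Proof.* The pair $(\mathcal H,I)$ is computable. If the map were computable relative to such an oracle, the rational points of $\mathsf{Rs}^\Box(\mathcal H,I)$ would form a hyperarithmetical set. This contradicts Prop 1.2(3). ∎

**Remark 5.9.** The states that this system reaches in finitely many transitions form a computably enumerable set of rational points, and no finite run from $s_0$ contains a non-constant flow. The high complexity lies entirely in the states that safe reachability adds.

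## 6. Soft Constraints

The instance of Thm 5.7 forbids all perturbations of the system. Intermediate choices occur in practice: the analysis of the bouncing ball in [MFDT17, Sec 6] perturbs the jumps but takes $F_0=F$. We now show that hard flows are the source of $\mathrm{IND}$-hardness.

**Lemma 6.1.** There is an instance on $\mathbb R^{14}$ with $G=\emptyset$ for which the rational points of $\mathsf{Rs}(\mathcal H,I)=\mathsf{Rs}^\Box(\mathcal H,I)$ form an $\mathrm{IND}$-hard set.

**Lemma 6.2.** There is an instance on $\mathbb R^6$, with $F=\emptyset$ and $G$ a finite union of rational polytopes, for which the rational points of $\mathsf{Rs}(\mathcal H,I)=\mathsf{Rs}^\Box(\mathcal H,I)$ form a $\Pi^1_1$-hard set.

Both lemmas are proved in Appendix A.

**Theorem 6.3.** Given an instance and a rational state $s$, the problem $s\in\mathsf{Rs}^\Box(\mathcal H,I)$ is:

1. $\mathrm{IND}$-complete on instances with soft jumps;
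2. $\Pi^1_1$-complete on instances with soft flows;
3. in $\Pi^0_1$ on instances with soft flows and soft jumps. In this case $\mathsf{Rs}^\Box(\mathcal H,I)$ is a computable element, uniformly in the instance.

*Proof.* An empty relation is soft, so the lower bounds follow from Lemmas 6.1 and 6.2. The upper bound in item 1 is Thm 3.1. For the other two upper bounds, see Appendix A. ∎

## Conclusions and Future Work

Passing to the best robust approximation does not lower the worst-case complexity of safe reachability. For compact semialgebraic data, both analyses are $\mathrm{IND}$-complete. This has two consequences.

**Proof methods.** For the system of Thm 5.7, the set of targets outside $\mathsf{Rs}^\Box(\mathcal H,I)$ is neither $\Sigma^1_1$ nor $\Pi^1_1$. So no sound and complete method for proving their safety can rest on certificates that are coded by real numbers and checked by an arithmetical condition. Nor can it rest on an effective calculus with the $\omega$-rule.

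**Modeling.** The choice between hard and soft constraints determines how difficult the analysis can be. Softening the flows brings it down to $\Pi^1_1$. Softening the jumps as well makes safety semi-decidable.

We do not know the least dimension in which $\mathrm{IND}$-hardness occurs. We also leave open whether it occurs, under the standard convention, for semialgebraic flows whose sets of velocities are convex.

## Appendix A. Proofs

**Proof of Lemma 6.1.** Let $\mathcal H=(F,G)$ and $I=\{s_0\}$ be as in Thm 5.7. Identify $\mathbb R^6$ with the subspace $\mathbb R^6\times\{0\}$ of $\mathbb R^6\times\mathbb R^6\times\mathbb R\times\mathbb R$. Put $\beta(\tau)=\tau(1-\tau)$. For each jump $(s,s')\in G$, define an arc from $s$ to $s'$ by

$$\gamma_{s,s'}(\tau)=\big(s+\tau(s'-s),\ \beta(\tau)(s'-s),\ \beta(\tau),\ \tau\beta(\tau)\big),\qquad0\le\tau\le1.$$

Let $\tilde F$ consist of $F$ and all the pairs $(\gamma_{s,s'}(\tau),\gamma_{s,s'}'(\tau))$. Then $\tilde{\mathcal H}=(\tilde F,\emptyset)$ is compact and semialgebraic. Every transition of $\mathcal H$ gives a transition of $\tilde{\mathcal H}$ with the same end points. So $C=\mathsf{Rs}(\mathcal H,I)$ is contained in $\mathsf{Rs}(\tilde{\mathcal H},I)$.

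Conversely, let $f=(f_1,f_2,f_3,f_4)$ be a realizer for $\tilde F$ on $[0,d]$. Where $f_3>0$, the parameters of the arc are recovered smoothly by

$$\tau=f_4/f_3,\qquad s=f_1-\tau f_2/f_3,\qquad s'=s+f_2/f_3.$$

By the chain rule, $\dot\tau=1$ and $\dot s=\dot s'=0$ almost everywhere on this set of times. So on each maximal interval where $f_3>0$, the realizer follows a single arc at unit rate. Each such interval has length $1$, unless it contains $0$ or $d$. Hence there are finitely many.

On the remaining intervals $f_3$ vanishes identically, whereas $\beta'(0)$ and $\beta'(1)$ are non-zero. So on those of positive length $f$ is a realizer for $F$, under the same convention. In the strict case, closedness of $F$ takes care of the end points.

It follows that the union of $C$ with the arcs starting in $C$ is invariant for $\tilde{\mathcal H}$. This union is compact and meets $\mathbb R^6$ in $C$. Therefore $\mathsf{Rs}(\tilde{\mathcal H},I)\cap\mathbb R^6=C$, and hardness follows from Thm 5.7.

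Take $\mathcal H_0=\tilde{\mathcal H}$. For $\delta<1$, every point of $I_\delta\cap S_0$ has $r<0$. It therefore lies on the arc of the start jump, and so in $\mathsf{Rs}(\tilde{\mathcal H},I)$. By (1), $\mathsf{Rs}^\Box(\tilde{\mathcal H},I)=\mathsf{Rs}(\tilde{\mathcal H},I)$. ∎

**Proof of Lemma 6.2.** Let $\Gamma(X)=\{m\mid\forall j\prec m.\ j\in X\}$ be the operator from the proof of Prop 1.2(3), so that $\Gamma^\infty$ is $\Pi^1_1$-complete. Put $x_a=3^{-2a-1}\in J_a$. Let $Q(X)$ consist of the pairs $(x_a,3^{-k-1})$ such that $X$ contains every $j\le k$ that is $\prec$-below an element of $D_a$. This is an enumeration map. For $x\ne0$,

$$(x,0)\in\overline{Q(X)}\iff x=x_a\text{ for some }a\text{ with }D_a\subseteq\Gamma(X).\tag{4}$$

Let $G$ consist of the instructions of the machine for $Q$, the start jump, and the jumps $(\mathsf{out};x,0,y',y'')\to\iota(x)$ for stack values in $[0,1/2]$. Take $\mathcal H=\mathcal H_0=(\emptyset,G)$ and $I=\{s_0\}$. As in Thm 5.7, $C=\mathsf{Rs}(\mathcal H,I)$ equals $\mathsf{Rs}^\Box(\mathcal H,I)$. We claim that

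$$\iota(x_a)\in C\iff D_a\subseteq\Gamma^\infty.$$

Applied to singletons $D_a$, this gives hardness.

By (4) and Lemma 5.2(2), the closed set $\{s_0\}\cup M(\Gamma^\infty)$ is invariant. It contains $\iota(x_a)$ only if $D_a\subseteq\Gamma^\infty$. This proves one direction.

For the other, let $O$ be the set of outputs of configurations in $C$. It is compact and contains $Q(\emptyset)$. Suppose $Q(X)\subseteq O$ and $D_a\subseteq\Gamma(X)$. By (4), $(x_a,0)\in O$. Hence $\iota(x_a)\in C$, and so $Q(D_a)\subseteq O$. Induction on the stages gives $Q(\Gamma^\infty)\subseteq O$. The same step with $X=\Gamma^\infty$ proves the claim. ∎

**Proof of the upper bounds in Thm 6.3(2,3).** Compute a rational $L\ge1$ with $\|v\|\le L$ for all $(s,v)\in F_1$. Let $\delta$ range over the numbers $2^{-k}$ with $k\ge2$, and put $h=\delta/L$. Let $V(\epsilon,s)$ be the convex hull of $\{v\mid(s,v)\in F_\epsilon\}$. For rational $\epsilon$, the relation $v\in V(\epsilon,s)$ is compact and semialgebraic, by Carathéodory's theorem. We use two facts.

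- **(A)** Let $f$ be a relaxed realizer for $F_\delta$, and let $0<t'-t\le h$. Then $\|f(t')-f(t)\|\le\delta$ and $\frac{f(t')-f(t)}{t'-t}\in V(2\delta,f(t))$. Indeed, $f$ has speed at most $L$, so $(f(t),\dot f(u))\in F_{2\delta}$ for almost all $u\in[t,t']$. The quotient is the average of these velocities.
- **(B)** Let $v\in V(3\delta,s)$ and $0\le t\le h$. Then finitely many strict realizers for $F_{4\delta}$ lead from $s$ to $s+tv$. Indeed, write $v$ as a convex combination $\sum\mu_iv_i$ with $(s,v_i)\in F_{3\delta}$, and move with velocity $v_i$ for time $\mu_it$. The state stays within $\delta$ of $s$.

*Soft flows.* The relation $E(\delta)=\{(s,s+tv)\mid0\le t\le h,\ v\in V(2\delta,s)\}$ is compact and semialgebraic. With $G'=G_\delta\cap G_0$, facts (A) and (B) give

$$\mathsf{Rs}((F_\delta,G'),I_\delta)\subseteq\mathsf{Rs}((\emptyset,E(\delta)\cup G'),I_\delta)\subseteq\mathsf{Rs}((F_{4\delta},G'),I_\delta).$$

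So $\mathsf{Rs}^\Box(\mathcal H,I)$ is the intersection of the middle sets. It remains to show that $\mathsf{Rs}$ is uniformly $\Pi^1_1$ for a semialgebraic HS without flows.

For such a system, a ball is in $\Phi(X)$, with $\Phi$ as in (2), exactly when it contains a closed rational ball $B$ such that $B$ meets the initial set or $[X]$ meets $B^-$. Here $B^-$ is the compact semialgebraic set of states that lie in $B$ or can jump into $B$.

By compactness, $[X]$ meets $B^-$ exactly when every finite cover of $B^-$ by balls has a member in $X$. Thus $\Phi$ is uniformly arithmetical, and $\Phi^\infty=\bigcap\{X\mid\Phi(X)\subseteq X\}$ is uniformly $\Pi^1_1$. Universal quantification over $\delta$ and over the balls containing $s$ preserves $\Pi^1_1$.

*Soft flows and jumps.* On the grid $h\delta\,\mathbb Z^n$, draw an edge from $g$ to $g'$ when $(g,g')\in G_{3\delta}$ or $(g'-g)/h\in V(3\delta,g)$. Let $A(\delta)$ be the set of grid points reachable along edges from the grid points of $I_{2\delta}$. This set is finite and can be computed. By (B), $A(\delta)\subseteq\mathsf{Rs}(\mathcal H_{4\delta},I_{4\delta})$.

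Let $R$ be the set of states reached from $I_\delta$ by finite runs of $\mathcal H_\delta$. We show that $R\subseteq A(\delta)_{2\delta}$. In such a run, merge consecutive flows into one relaxed realizer, and sample it at the local times $0,h,2h,\dots$. Round the initial state, the samples and the end point of each jump to a nearest grid point, with error at most $h\delta/2\le\delta/2$. Then:

- The rounded initial state lies in $I_{2\delta}$.
- Rounding changes the difference quotient of consecutive samples by at most $\delta$. By (A), the rounded samples are therefore joined by an edge.
- The current state is always within $3\delta/2$ of the latest grid point. So each jump in $G_\delta$ gives an edge in $G_{3\delta}$.

This proves the inclusion.

Translating a transition of $\mathcal H_{\delta/2}$ by a vector of norm at most $\delta/2$ gives a transition of $\mathcal H_\delta$. So $\overline R$ is invariant for $\mathcal H_{\delta/2}$, and

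$$\mathsf{Rs}^\Box(\mathcal H,I)\subseteq\overline R\subseteq A(\delta)_{2\delta}\subseteq\mathsf{Rs}(\mathcal H_{4\delta},I_{4\delta})_{2\delta}.$$

The closed sets $\mathsf{Rs}(\mathcal H_{4\delta},I_{4\delta})$ decrease to $\mathsf{Rs}^\Box(\mathcal H,I)$ as $\delta\to0$, and hence so do their $2\delta$-neighborhoods. Therefore $\mathsf{Rs}^\Box(\mathcal H,I)=\bigcap_\delta A(\delta)_{2\delta}$. This is the intersection of a computable sequence of finite unions of closed rational cubes, which proves both claims of item 3. ∎
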